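\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\begin{center}
{\LARGE\bf Testing via successive subdivision:\\[2mm] a proof by cancellation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ehm, Kornmeier and Heinrich showed that testing down a tree of hypotheses until first acceptance controls the familywise error if the levels obey a local Bonferroni condition. This note derives their result from one union bound and one subtraction, without induction. Two further applications of the argument are given.
\end{abstract}

\section{Introduction}

Suppose that hypotheses arranged in a tree are tested from the top down, each rejected hypothesis dividing its level among its children. Ehm, Kornmeier \& Heinrich (2009) proved that the probability of any false rejection is then at most the level $\alpha$ used at the root.\footnote{See also their journal article (Ehm et al.~2010). Comparisons in this note are with the 2009 text only.} Their proof turns on two questions:\\
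Q1: {\em Which} tests can commit the first error on a branch?\\
Q2: Why do the levels of those tests add up to at most $\alpha$?

The answer to Q1 is standard: only the tests of the uppermost true hypotheses can do so (cf.~Meinshausen 2008, Rosenbaum 2008). The work lies in Q2. Meinshausen's levels are proportional to the sizes of nested clusters, so that he can appeal to disjointness. For general levels, Ehm et al.\ use an induction over complete subtrees. One may also pass through the theory of graphical procedures (Bretz et al.~2009), or through the sequential rejection principle (Goeman \& Solari 2010), where Q2 returns as the single-step condition to be checked.

The simplest earlier proof known to me is that of Wilson (2026, Proposition 1), who treats a more general procedure. Reduced to the present case, it restarts the procedure at every vertex and shows, by induction from the leaves, that each restarted procedure keeps the level of its own root. The inductive step uses the validity of the test if the hypothesis at that root is true, and a union bound over the children if it is false.

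The aim here is to show that subtrees, restarted procedures and induction can all be dispensed with. When the assumed inequalities are added over a suitable set of false hypotheses, the levels of these hypotheses cancel, and what remains is the answer to Q2. Section 2 contains this proof. Section 3 applies it to two related procedures, one of them Wilson's.

\section{The testing procedure}

Let $\cV$ be the vertex set of a finite tree with root $v_0$, and let $d(v)$ be the set of children of $v$, empty if $v$ is a leaf. Branches may differ in length. A vertex $u \ne v$ is {\em above} $v$ if it lies on the path from $v_0$ to $v$.

Each vertex $v$ carries a null-hypothesis $\cH(v)$ and a test which, if $\cH(v)$ is true, rejects with probability at most $\alpha(v) \in [0,1]$. The tests may be arbitrarily dependent. Put $\alpha = \alpha(v_0)$, and write $\alpha[A] = \sum_{v \in A} \alpha(v)$ for $A \subset \cV$. The {\em local Bonferroni} condition and the ``Conquer and Divide'' procedure of Ehm et al.\ are as follows.

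\bigskip\noindent
(LB) \hskip 2mm $\alpha[d(v)] \le \alpha(v)$ for all $v \in \cV$.

\medskip\noindent
[CaD] {\em Reject $\cH(v)$ if and only if the tests at $v$ and at all vertices above $v$ reject.}

\bigskip\noindent
Let $\pi_1$ be the probability that the procedure rejects some true hypothesis.

\begin{proposition}[Ehm et al.~2009]
If {\em (LB)} holds, then $\pi_1 \le \alpha$.
\end{proposition}

\noindent
{\em Proof.}
Fix the distribution of the data. Let $T$ be the (non-random) set of vertices with no true hypothesis above them. Split $T$ into the set $F$ where $\cH(v)$ is true and the set $G$ where it is false.

If CaD rejects a true hypothesis, it also rejects the uppermost true hypothesis on the path to it, and that one sits in $F$. So $\pi_1 \le \alpha[F]$ by the union bound. Since $T$ consists of the root and the children of the vertices in $G$, (LB) gives $\alpha[T] \le \alpha + \alpha[G]$. Hence
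\begin{equation}\label{main}
\pi_1 \,\le\, \alpha[F] \,=\, \alpha[T] - \alpha[G] \,\le\, \alpha . \qquad \Box
\end{equation}

\medskip\noindent
{\bf Remarks.}
The set $F$ and the bound $\pi_1 \le \alpha[F]$ are those of Ehm et al. The inequality $\alpha[F] \le \alpha$ is a weighted form of Kraft's (1949) inequality, and adding local balance conditions over one side of a cut is a familiar device for network flows (Ford \& Fulkerson 1962). Only its use in place of the inductions is offered as a contribution. Wilson's argument, once specialized, is short too, so the gain over it lies in structure more than in length: no stronger assertion has to be set up and carried through the tree, and probability enters just once.

The proposition extends to countable trees. Exhaust $\cV$ by an increasing sequence of finite subtrees containing $v_0$. Each inherits (LB), and the decision at a vertex depends only on the path to it. So the error events of the subtrees have probability at most $\alpha$ and increase to the error event of $\cV$.

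\medskip
Ehm et al.\ also consider an {\em extended} CaD procedure. There each vertex $v$ carries a family of hypotheses and a multiple test $\cM(v)$ whose familywise error is at most $\alpha(v)$, whichever hypotheses are true. One begins with $\cM(v_0)$ and moves on from $v$ to its children exactly when $\cM(v)$ rejects its entire family. All rejections made along the way are reported.

\begin{corollary}[Ehm et al.~2009]
If {\em (LB)} holds, then $\pi_1 \le \alpha$ for the extended procedure, too.
\end{corollary}

\noindent
{\em Proof.}
Call a vertex true if its family contains a true hypothesis, false otherwise, and define $T, F, G$ accordingly. Given a false rejection at $v^\ast$, let $v \in F$ be the uppermost true vertex on the path to $v^\ast$. Either $v = v^\ast$, or $\cM(v)$ has rejected its entire family. In both cases $\cM(v)$ has rejected a true hypothesis. Thus $\pi_1 \le \alpha[F]$, and (\ref{main}) follows as before. \hfill $\Box$

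\section{Two further applications}

\noindent
{\bf Overlapping subdivisions.}
If search regions overlap, a region may have several parents. Let $\cV$ then be a finite directed acyclic graph in which only $v_0$ has no parent, and read ``above'' as ``ancestor of''. CaD now tests a hypothesis once all its parents are rejected; for procedures of this kind see Meijer \& Goeman (2015). In place of (LB), suppose that amounts $g(u,v) \ge 0$ are passed along the edges, with
$$
\sum_{v \in d(u)} g(u,v) \le \alpha(u) \quad (u \in \cV), \qquad
\alpha(v) \le \sum_{u:\, v \in d(u)} g(u,v) \quad (v \ne v_0).
$$
A rejection entails the rejection of all ancestors, so a false rejection again entails one in $F$. Every parent of a vertex in $T$ belongs to $G$, whence
$$
\alpha[T] \,\le\, \alpha + \sum_{u \in G} \sum_{v \in d(u)} g(u,v) \,\le\, \alpha + \alpha[G],
$$
and (\ref{main}) holds unchanged.

For example, let each time window $\{i,\ldots,j\}$ with $i<j$ pass half its level to each of the two windows obtained by deleting an endpoint. The first three layers have levels $(\alpha)$, $(\alpha/2, \alpha/2)$ and $(\alpha/4, \alpha/2, \alpha/4)$. Restarted with these levels at a child of the root, the procedure can err with probability $3\alpha/4 > \alpha/2$. So the assertion on which the induction from the leaves rests is false here, while the cancellation still works.

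\medskip\noindent
{\bf Testing beyond an acceptance.}
Cancellation also yields Wilson's (2026) result on his ``Trickle Down'' procedure. Each vertex of a finite tree has a valid $p$-value $p(v)$ and a stake $s(v) \in (0,1]$. The children $v'$ of each vertex have weights $w(v') \ge 0$ with sum at most one. Starting from $A(v_0) = \alpha$, one rejects $\cH(v)$ if $p(v) \le s(v)A(v)$. A child $v'$ receives $A(v') = w(v')A(v)$ after a rejection, and $A(v') = w(v')(1-s(v))A(v)$ after an acceptance.

Let $a(v)$ be the non-random value that $A(v)$ would take if exactly the false hypotheses were rejected. At an uppermost false rejection $v$, all true hypotheses above $v$ have been accepted. So $A(v)$ equals $a(v)$ times a factor $1-s(u) \le 1$ for each accepted false hypothesis $\cH(u)$ above $v$, and therefore $p(v) \le s(v)a(v)$. Moreover, the difference $a(v) - \sum_{v' \in d(v)} a(v')$ is always non-negative, and is at least $s(v)a(v)$ if $\cH(v)$ is true. Consequently,
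$$
\pi_1 \,\le \sum_{v:\ \cH(v)\ \mathrm{true}} s(v)a(v)
\,\le\, \sum_{v \in \cV} \Big( a(v) - \sum_{v' \in d(v)} a(v') \Big) \,=\, a(v_0) \,=\, \alpha .
$$

\section*{References}

\begin{list}{}{\setlength{\itemsep}{0mm}\setlength{\parsep}{1mm}\setlength{\leftmargin}{7mm}\setlength{\itemindent}{-7mm}}

\item {\sc Bretz, F., Maurer, W., Brannath, W.~\& Posch, M.}~(2009). A graphical approach to sequentially rejective multiple test procedures. {\em Statist.~Med.} {\bf 28}, 586--604.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.}~(2009). Multiple testing via successive subdivision. arXiv:0902.2296.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.~P.}~(2010). Multiple testing along a tree. {\em Electron.~J.~Statist.} {\bf 4}, 461--471.

\item {\sc Ford, L.~R.~\& Fulkerson, D.~R.}~(1962). {\em Flows in Networks.} Princeton: Princeton University Press.

\item {\sc Goeman, J.~J.~\& Solari, A.}~(2010). The sequential rejection principle of familywise error control. {\em Ann.~Statist.} {\bf 38}, 3782--3810.

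\item {\sc Kraft, L.~G.}~(1949). {\em A device for quantizing, grouping, and coding amplitude-modulated pulses.} M.S.~thesis, Massachusetts Institute of Technology.

\item {\sc Meijer, R.~J.~\& Goeman, J.~J.}~(2015). A multiple testing method for hypotheses structured in a directed acyclic graph. {\em Biom.~J.} {\bf 57}, 123--143.

\item {\sc Meinshausen, N.}~(2008). Hierarchical testing of variable importance. {\em Biometrika} {\bf 95}, 265--278.

\item {\sc Rosenbaum, P.~R.}~(2008). Testing hypotheses in order. {\em Biometrika} {\bf 95}, 248--252.

\item {\sc Wilson, B.}~(2026). Interpretable and validatable uplift modeling. arXiv:2610.37966.

\end{list}

\end{document}
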